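# Optimal change-point estimation for the binomial autoregressive model, uniformly in the upper bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The first-order binomial autoregressive (BAR(1)) model describes counts with range $\{0,\dots,N\}$. Sheng, Liu and Kang (2024) proved that the minimum description length (MDL) estimator of its change-points is strongly consistent, with relative location error $o(n^{-1/2})$, when $N$, the number of change-points and the jumps are fixed. We prove a finite-sample theorem for the same criterion, with constants that depend on none of these quantities. It allows vanishing jumps, up to $n/(\log n)^C$ change-points and exponentially large $N$. The location and parameter errors have exponential tails at optimal scales. Once the number of change-points is found, each is misdated with essentially the error exponent of an oracle that knows all parameters. We deduce the sharp threshold on $N$ for recovering every change-point exactly, and show that MDL attains it.

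**Keywords:** BAR(1) model · Change-point · MDL principle · Minimax rate · Exact recovery

## 1 Introduction

Bounded count time series arise when $N$ units are monitored and only the number in a given state is recorded. The standard model is due to McKenzie (1985). It uses the binomial thinning operator, for which $\alpha\circ X$ is conditionally $\mathrm B(X,\alpha)$ given $X$.

**Definition 1.** The BAR(1) process with parameter $\theta=(\alpha,\beta)\in(0,1)^2$ is
$$X_t=\alpha\circ X_{t-1}+\beta\circ(N-X_{t-1}),$$
with independent thinnings. Its autocorrelation is $\rho=\alpha-\beta$, and its stationary law is $\mathrm B(N,p)$ with $p=\beta/(1-\rho)$. We write $f_\theta(y\mid x)$ for its transition probabilities and $b_{N,p}$ for the binomial mass function.

Equivalently, $X_t$ is the sum of $N$ independent two-state Markov chains (Weiß and Pollett, 2012).

Sheng, Liu and Kang (2024) let $\theta$ be piecewise constant and estimated the change-points by the MDL criterion of Davis et al. (2006). Their Theorem 7, derived from Davis and Yau (2013), assumes that $N$, the number of changes and the jumps are fixed. It also requires both true and fitted segments to have length of order $n$. It gives strong consistency, relative location error $o(n^{-1/2})$ almost surely, and parameter error $O_p(\sqrt{\log\log n/n})$.

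Finer results are available in other settings. For example, He and Severini (2010) and Diop and Kengne (2021) obtained relative location error $O_p(1/n)$ for a fixed number of fixed jumps, the latter for count time series. Verzelen et al. (2023) found optimal finite-sample rates for the mean of independent sub-Gaussian data, using a specially designed penalty. Zheng et al. (2022) treated a penalty of BIC size for Gaussian data with $o(\log n)$ changes. Banerjee et al. (2026) considered changes in the stationary law of a Markov chain. Their location bound grows polynomially with the number of changes, and their count needs a known upper bound.

For many units, Bai (2010) showed that a common break in a panel can be dated exactly, and Reale et al. (2027) found error exponents for one break in a Gaussian panel. Jiang et al. (2023) located one change in a collection of two-state chains. In these three works every unit is observed. To our knowledge, no existing result is uniform in $N$ when only the total is observed. The next example shows why $N$ matters.

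**Example 1.** In the simulations of Sheng, Liu and Kang (2024), $N=10$. The smallest squared Euclidean jump in $(p,\rho)$ is $0.25$ in Model A1 and $0.04$ in Model A2. Yet at $n=200$ the number of changes is found in 54% of the runs for A1 and 91% for A2. We shall see that the relevant squared jump is $N(p-p')^2+(\rho-\rho')^2$, whose smallest values are $0.25$ and $0.4$. These simulations also allow fitted segments of length 10, which their theorem does not cover.

This article gives a finite-sample theory for the unmodified MDL criterion. The bounds are uniform in $N$, are matched by lower bounds, and contain Theorem 7 of Sheng, Liu and Kang (2024). The proofs use saddlepoint tilting (Daniels, 1954), the likelihood ratio method of Ibragimov and Has'minskii (1981), mixtures over nets as in Barron and Cover (1991), and local comparisons of segmentations as in Zheng et al. (2022). The main new steps are likelihood bounds that are uniform in $N$, including the transient after a jump, and a Peierls-type count of spurious segments that works with the exact MDL penalty.

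Section 2 states the results and Section 3 concludes. All proofs are in the Appendix.

## 2 Estimation for the change-points

**Definition 2.** Let $0=\tau_0<\tau_1<\dots<\tau_{m_0+1}=n$, and call the integer interval $T_j=(\tau_{j-1},\tau_j]$ the $j$th regime. The multiple change-point BAR(1) process starts from $X_0\sim\mathrm B(N,p_1)$ and follows Definition 1 with parameter $\theta_j$ for $t\in T_j$. We observe $X_0,\dots,X_n$.

Here each regime starts from the last value of the preceding one. Proposition 1 treats the version in which the regimes are independent stationary pieces.

### 2.1 Minimum description length criterion

Put $\ell_t(\theta)=\log f_\theta(X_t\mid X_{t-1})$. For a partition of $(0,n]$ into $m+1$ intervals $I$ with parameters $\theta_I\in\Theta$, the criterion is
$$\mathrm{MDL}=\log\max(m,1)+\sum_I\Big\{\log n+\log|I|-\sum_{t\in I}\ell_t(\theta_I)\Big\}.$$
We minimise it over all $m$, all parameters and all partitions with $|I|\ge h$. The choice $h=1$ imposes no constraint. A minimiser is denoted by $(\hat m,\hat\tau_j,\hat\theta_j)$. Our bounds hold for all minimisers simultaneously.

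**Notations:**

- $n_j=|T_j|$, $\Delta=\min_j n_j$ and $H=\lceil h/\log(2N)\rceil$.
- $d(\theta,\theta')^2=N(p-p')^2+(\rho-\rho')^2$ and $\kappa_j=d(\theta_j,\theta_{j+1})$. We set $\kappa_0=\kappa_{m_0+1}=\infty$.
- With $p_0=p_1$,
$$\mathcal D_j(\theta)=n_jN(p-p_j)^2+\{n_j+N(p_j-p_{j-1})^2\}(\rho-\rho_j)^2.$$
- $\mathcal E_j(k)=\mathcal E(\theta_j,\theta_{j+1};k)$, where
$$\mathcal E(\theta,\theta';k)=\sum_{x_0,\dots,x_k}b_{N,p}(x_0)\min\Big\{\prod_{t=1}^kf_\theta(x_t\mid x_{t-1}),\ \prod_{t=1}^kf_{\theta'}(x_t\mid x_{t-1})\Big\}.$$

Thus $\mathcal E_j(k)$ is the least sum of error probabilities for an oracle that knows the parameters and must choose between the dates $\tau_j$ and $\tau_j+k$, starting from stationarity.

**Assumption 1.** For some $\delta\in(0,1/2)$, $\Theta$ is a compact subset of $\mathcal Q=[\delta,1-\delta]^2$ containing every $\theta_j$.

**Assumption 2.** We have $n\ge3$ and, for all $j$,
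$$n_j\ge K\log(nN),\qquad \kappa_j^2\min(n_j,n_{j+1})\ge K\log n.$$

The parameter space of Sheng, Liu and Kang (2024) satisfies Assumption 1 with the square of their $\delta$. Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line.

**Theorem 1.** For every $\epsilon\in(0,1/2]$ there are constants $K_0$ and $C_\epsilon$, depending only on $\delta$ and $\epsilon$, with the following property. If Assumptions 1–2 hold with $K\ge K_0$ and $1\le h\le\Delta/80$, there is an event $\Omega$ such that:

(i) On $\Omega$, $\hat m=m_0$ and $|\hat\tau_j-\tau_j|\le C\kappa_j^{-2}\log n$ for all $j$. Moreover,
$$\mathrm P(\Omega^c)\le\frac{(\log n)^Cn^{C/\sqrt K}}{nH}\Big(m_0+1+\frac1H\sum_{j=1}^{m_0}\kappa_j^{-2}\Big).\tag{2.1}$$

(ii) For all $j\le m_0$ and integers $k\ge1$,
$$\mathrm P(\Omega,\ |\hat\tau_j-\tau_j|\ge k)\le C_\epsilon\,\mathcal E_j(k)^{1-\epsilon},\tag{2.2}$$
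and
$$\tfrac12e^{-Ck\kappa_j^2}\le\mathcal E_j(k)\le e^{-ck\kappa_j^2}.\tag{2.3}$$

(iii) For all $j\le m_0+1$ and $x>0$,
$$\mathrm P(\Omega,\ \mathcal D_j(\hat\theta_j)\ge x)\le Ce^{-cx}.\tag{2.4}$$

**Remark 1.** Assumption 2 bounds the bracket in (2.1) by $2n/K$. Hence $\mathrm P(\Omega)\to1$ in each of the following cases, where $\gamma>0$ is fixed:

- $K\ge(\log n)^{C}$ with $C$ large, and any $h$, including $h=1$;
- $K$ is a large constant depending on $\delta$ and $\gamma$, and $H\ge n^\gamma$;
- $K$ is such a constant, $h$ is arbitrary, and $m_0+\sum_j\kappa_j^{-2}\le n^{1-\gamma}$.

**Remark 2.** By (2.4), $\rho_j$ is estimated faster than $n_j^{-1/2}$ when $N(p_j-p_{j-1})^2\gg n_j$. The additional information comes from the relaxation of the process towards its new mean.

The next corollary specialises Theorem 1 to the setting of Sheng, Liu and Kang (2024), except that $N$ may grow.

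**Corollary 1.** Fix $m_0$, parameters $\theta_j\ne\theta_{j+1}$ satisfying Assumption 1, and $0=\lambda_0<\dots<\lambda_{m_0+1}=1$. Let $\tau_j=\lfloor n\lambda_j\rfloor$ and $h=\lceil\epsilon_\lambda n\rceil$, where $0<\epsilon_\lambda<\min_j(\lambda_j-\lambda_{j-1})$. Suppose $\log N\le n^{1-\gamma}$ for some $\gamma>0$. Then, almost surely, $\hat m=m_0$ for large $n$, $\hat\theta_j\to\theta_j$, and $\hat\tau_j/n-\lambda_j=O(\log n/n)$. Furthermore,
$$\hat\tau_j/n-\lambda_j=O_p(n^{-1}),\qquad \hat p_j-p_j=O_p((nN)^{-1/2}),\qquad \hat\rho_j-\rho_j=O_p(n^{-1/2}).$$

**Proposition 1.** If the regimes are instead independent stationary BAR(1) pieces, Theorem 1 holds with the right sides of (2.1), (2.2) and (2.4) multiplied by $\delta^{-4N}$. In particular, Corollary 1 holds for this version when $N$ is fixed.

### 2.2 Lower bounds

**Theorem 2.** In (i) and (ii), let Assumptions 1–2 hold with $K\ge C$.

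(i) Take $A\subset\{1,\dots,m_0\}$ and integers $1\le k_j\le n_{j+1}/4$. Consider the $2^{|A|}$ models obtained by moving some of the $\tau_j$, $j\in A$, to $\tau_j+2k_j-1$. For any estimator, under at least one of these models, the probability that every change-point $j\in A$ is located with error less than $k_j$ is at most
$$\exp\Big\{-\tfrac14\sum_{j\in A}\mathcal E_j(2k_j-1)\Big\}.$$

(ii) Any test between the true model and the model with $\theta_j$ replaced by $\theta\in\mathcal Q$ has error probabilities summing to at least $\frac12e^{-C\mathcal D_j(\theta)}$.

(iii) Let $\theta\ne\theta'$ be in $\mathcal Q$, and let the integer $l\le n/C$ satisfy $l\,d(\theta,\theta')^2\le c\log(n/l)$. Any estimator of $m_0$ errs with probability at least $1/4$, either under the constant model $\theta$ or under some model with three regimes $\theta,\theta',\theta$, each of length at least $l$.

**Remark 3.** With $A=\{j\}$ and $k_j=1$, part (i) says that any estimator misdates the change with probability at least $\mathcal E_j(1)/5$ under one of two neighbouring models. So the exponent in (2.2) is optimal for $k=1$, up to the factor $1-\epsilon$. For general $k$ it is optimal up to a constant factor, by (2.3). Part (ii) gives the optimality of the scale $\mathcal D_j$. Part (iii) shows that the jump condition in Assumption 2 is necessary up to its constant when $\Delta\le n^{1-\gamma}$.

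**Remark 4.** The term $\log N$ in Assumption 2 cannot be dropped. Take three regimes with $(p,\rho)=(\frac14,0)$, $(\frac12,\frac12)$ and $(\frac12-2^{-l-3},0)$, where the second has length $l=\lfloor\frac12\log N\rfloor$. Then $\kappa_2\to\infty$ with $N$. However, $\theta_2$ and $\theta_3$ give the same mean to $X_{\tau_2+1}$. By Lemma 3(b), the models with second change-point at $\tau_2$ and at $\tau_2+1$ have bounded Kullback–Leibler divergence, so no estimator can reliably separate them.

### 2.3 Exact recovery

For $a,z\in[0,1]$, let $\mathrm{kl}(a,p)$ be the Bernoulli Kullback–Leibler divergence and define
$$\mathcal J_\theta(a,z)=\sup_{s\in\mathbb R}\{sz-a\log(1-\alpha+\alpha e^s)-(1-a)\log(1-\beta+\beta e^s)\},$$
$$\Gamma(\theta,\theta')=\min_{a,z\in[0,1]}\big[\mathrm{kl}(a,p)+\max\{\mathcal J_\theta(a,z),\mathcal J_{\theta'}(a,z)\}\big].$$

**Theorem 3.** Fix $\theta,\theta'\in\Theta$ with $p\ne p'$. Then $\Gamma(\theta,\theta')>0$ and
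$$-N^{-1}\log\mathcal E(\theta,\theta';1)\to\Gamma(\theta,\theta')\qquad(N\to\infty).\tag{2.5}$$
Let the regimes alternate between $\theta$ and $\theta'$, with $m_0\to\infty$, $\Delta\ge(\log n)^C\log(2N)$ and $1\le h\le\Delta/80$. Put $\Gamma_*=\min\{\Gamma(\theta,\theta'),\Gamma(\theta',\theta)\}$.

(i) If $\liminf N\Gamma_*/\log m_0>1$, then $\mathrm P(\hat m=m_0,\ \hat\tau_j=\tau_j\text{ for all }j)\to1$.

(ii) If $\limsup N\Gamma_*/\log m_0<1$, then for any estimator the smallest probability of exact recovery, over the models with $j$th change-point in $\{\tau_j,\tau_j+1\}$, tends to 0. This holds even if $m_0$, $\theta$ and $\theta'$ are known.

## 3 Conclusion

For the BAR(1) model, the original MDL criterion counts and locates many change-points at optimal rates, uniformly in $N$, and it attains the sharp threshold for exact recovery.

Some limitations remain. The constants are not explicit, and $\alpha,\beta$ must stay away from 0 and 1. For $h=1$ we need either a polylogarithmic $K$ or the last condition of Remark 1. The signal condition involves $\log n$, whereas multiscale penalties reach $\log(n/\Delta)$ for independent data (Verzelen et al., 2023). Finally, the results concern the exact minimiser, which dynamic programming computes, and not a genetic search.

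## Appendix

Write $L=\log n$, and write $\asymp$ for equality up to factors depending only on $\delta$. For $v\in\mathbb R^2$ put $\mu_v(a)=v_1a+v_2(1-a)$ and $\rho_v=v_1-v_2$. On $\mathcal Q$ we have $|\rho|\le1-2\delta$, $p\in[\delta,1-\delta]$ and $|\theta-\theta'|\le Cd(\theta,\theta')$.

The representation by two-state chains gives $X_t\sim\mathrm B(N,\pi_t)$, where $\pi_0=p_1$ and $\pi_t=\mu_{\theta_j}(\pi_{t-1})$ for $t\in T_j$. For $t\in T_j$ and intervals $I\subset T_j$, define
$$Y_t=\frac{X_t-N\pi_t}{\sqrt N},\qquad Z_t=Y_t-\rho_jY_{t-1},\qquad \xi_t=1+|Y_{t-1}|+|Z_t|,$$
$$\bar w_t(v)=\sqrt N\mu_v(\pi_{t-1}),\qquad w_t(v)=\bar w_t(v)+\rho_vY_{t-1},\qquad g_t(v)^2=\bar w_t(v)^2+\rho_v^2,$$
$$D_I(v)=\sum_{t\in I}g_t(v)^2,\qquad \|v\|_{I,x}^2=D_I(v)+x|v|^2,\qquad \Lambda_I(\theta)=\sum_{t\in I}\{\ell_t(\theta)-\ell_t(\theta_j)\}.$$
The $Z_t$ are martingale differences for the natural filtration $\mathcal F_t$. Both $g_t$ and $\|\cdot\|_{I,x}$ are deterministic Euclidean norms, and $|v|\le Cg_t(v)$.

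Let $t_N=\lceil\delta^{-1}\log(2N/\delta)\rceil$. After at least $t_N$ steps in regime $j$, from any state, the count is a sum of $N$ independent Bernoulli variables with means within $\delta/(2N)$ of $p_j$. Its mass function $\varphi$ therefore satisfies
$$\tfrac12b_{N,p_j}\le\varphi\le2b_{N,p_j}.\tag{A.1}$$

For $0<y<N$, let $s$ attain the supremum in $\mathcal J_\theta(x/N,y/N)$, and obtain $\tilde\theta$ by adding $s$ to the logits of $\alpha$ and $\beta$. Then
$$f_\theta(y\mid x)=e^{-N\mathcal J_\theta(x/N,y/N)}f_{\tilde\theta}(y\mid x),\tag{A.2}$$
and $f_{\tilde\theta}(\cdot\mid x)$ has mean $y$. An integer mean of a sum of independent Bernoulli variables is a mode (Darroch, 1964), so $y$ is a mode of $f_{\tilde\theta}(\cdot\mid x)$.

We use the Bretagnolle–Huber inequality $\sum\min(P,Q)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). We also use four lemmas, which are proved at the end and do not require Assumption 2.

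**Lemma 1.** For $x,y\in\{0,\dots,N\}$ and $\theta\in\mathcal Q$, put $\ell=\log f_\theta(y\mid x)$, $r=\{y-N\mu_\theta(x/N)\}/\sqrt N$ and $A(v)=\sqrt N|\mu_v(x/N)|+(1+|r|)|v|$. The directional derivatives in $\theta$ satisfy
$$|\partial_v\ell|\le C(1+|r|)A(v),\qquad|\partial_u\partial_v\ell|\le CA(u)A(v).$$

**Lemma 2.** Put $e_{t,j}=\sqrt N(\pi_{t-1}-p_j)$ and let $\theta\in\mathcal Q$.

(a) $g_t(\theta-\theta_j)\le C\{d(\theta,\theta_j)+|e_{t,j}||\theta-\theta_j|\}$. If $|e_{t,j}|\le2$, then $g_t(\theta-\theta_j)\asymp d(\theta,\theta_j)$.

(b) If $I\subset T_j$ and $|I|\ge2$, then $D_I(\theta-\theta_j)\ge c|I|d(\theta,\theta_j)^2$.

(c) Suppose $\Delta\ge t_N$. Then $|e_{t,j}|\le1$ for $\tau_{j-1}+t_N<t\le\tau_j+1$, and $|e_{t,j+1}|\le1+\kappa_j$ for $t\in T_{j+1}$. Also $D_{T_j}(\theta-\theta_j)\asymp\mathcal D_j(\theta)$.

(d) If $\Delta\ge t_N$, $\tau_{j-1}+t_N<t\le\tau_{j+1}$ and $i\in\{j,j+1\}$, then
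$$g_t(\theta-\theta_i)\le C\{d(\theta,\theta_i)+\kappa_j|\theta-\theta_i|\}.$$

**Lemma 3.** For an interval $I\subset T_j$ and $\theta\in\mathcal Q$:

(a) $\mathrm E\exp(\lambda\sum_{t\in I}\xi_t^2)\le e^{C\lambda|I|}$ for $0\le\lambda\le c$;

(b) $\mathrm E[-\Lambda_I(\theta)]\le CD_I(\theta-\theta_j)$;

(c) $\mathrm Ee^{\Lambda_I(\theta)/4}\le e^{-cD_I(\theta-\theta_j)}$.

**Lemma 4.** For an interval $I\subset T_j$ and $x\ge1$, there is an event $G(I,x)$ of probability at least $1-Ce^{-x}$, determined by the transitions in $I$, on which the following hold. For all intervals $J\subset I$ and all $\theta,\theta'\in\mathcal Q$,
$$|\Lambda_J(\theta)-\Lambda_J(\theta')|\le C(\sqrt x+R)\big(\|\theta-\theta'\|_{I,x}+R|\theta-\theta'|\big),\tag{A.3}$$
where $R=\max(\|\theta-\theta_j\|_{I,x},\|\theta'-\theta_j\|_{I,x})$, and
$$\Lambda_I(\theta)\le Cx-cD_I(\theta-\theta_j).\tag{A.4}$$

### Proof of Theorem 1

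Since $n\ge K$, we may take $n$ and $\Delta/t_N$ as large as needed by increasing $K_0$. Applying Lemmas 2(a) and 3 to the stationary process with parameter $\theta_j$ gives (2.3). The upper bound uses $\min(1,e^\Lambda)\le e^{\Lambda/4}$, and the lower bound uses the Bretagnolle–Huber inequality.

**Step 1. A good event.** Let $G_1$ be the intersection of $G(I,5L)$ over all intervals $I$ contained in a regime. Then $\mathrm P(G_1^c)\le Cn^{-3}$.

On $G_1$, (A.4) shows that a maximiser of $\Lambda_I$ over $\mathcal Q$ satisfies $\|\theta-\theta_j\|_{I,5L}\le C\sqrt L$. This deterministic subset of $\mathcal Q$ has an $L^{-1/2}$-net, in the same norm, with at most $CL^2$ points. Let $M_I$ be the average of $e^{\Lambda_I}$ over the net. By (A.3), on $G_1$,
$$\sup_{\theta\in\mathcal Q}e^{\Lambda_I(\theta)}\le CL^2M_I.\tag{A.5}$$
Each $M_I$ has conditional mean one given the past of $I$. A product of $M_I$ over disjoint intervals therefore has mean one.

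Let $G_2$ be the event that
$$\prod_{i=1}^kM_{I_i}\le n^4\prod_{i=1}^k(n^{1/4}|I_i|)$$
for every sequence of adjacent intervals $I_1,\dots,I_k$ inside a regime. Markov's inequality, summed over the starting point and the lengths, gives
$$\mathrm P(G_2^c)\le n^{-3}\sum_{k\ge1}\{n^{-1/4}(1+L)\}^k\le n^{-3}.$$
On $G=G_1\cap G_2$, every such sequence satisfies
$$\sum_i\sup_\theta\Lambda_{I_i}(\theta)\le4L+\sum_i(\log|I_i|+L/2).\tag{A.6}$$
From now on we work on $G$ and fix a minimiser. Its intervals are called *segments*. Their endpoints, including $0$ and $n$, are called *breakpoints*.

**Step 2. Each regime meets few segments.** For each $j$, consider the point $\tau_{j-1}+\lfloor n_j/2\rfloor$. Let $c_j$ be a breakpoint at distance less than $h$ from it if there is one, and the point itself otherwise. Put $c_0=0$ and $c_{m_0+2}=n$.

Fix a window $(c_j,c_{j+1}]$. The breakpoints and $\tau_j$ cut it into $k$ intervals $U$, each with a fitted parameter $\theta_U$. Form a competitor that uses the true partition and parameters inside the window and keeps the fit outside, cutting at $c_j$ and $c_{j+1}$. By the choice of these points, all its intervals have length at least $h$.

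The competitor has at most four new intervals, each with penalty at most $2L$, and its term $\log\max(m,1)$ is larger by at most $\log4$. The removed segments have total penalty at least $\sum_U\log(n|U|)-2L$, since at most one of them is split by $\tau_j$. Optimality gives
$$\sum_U\Lambda_U(\theta_U)\ge\sum_U\log(n|U|)-11L.$$
Applying (A.6) on each side of $\tau_j$ yields $k\le38$. Then (A.4) bounds the $D_U$-distance of each $\theta_U$ from the true parameter by $CL$.

Call a nonempty intersection of a segment with a regime a *piece*. A regime meets only two windows, and $D$ is additive over intervals. So each $T_j$ contains at most 80 pieces, and each piece $U\subset T_j$ satisfies
$$D_U(\theta_U-\theta_j)\le CL.\tag{A.7}$$

**Step 3. Matching segments to regimes.** Let $U_j$ be a longest piece of $T_j$, so that $|U_j|\ge n_j/80\ge h$. Let $\hat I_j$ be the segment containing it, and let $\hat\theta_j$ be the parameter of $\hat I_j$. By (A.7), Lemma 2(b) and Assumption 2,
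$$d(\hat\theta_j,\theta_j)\le\eta\min(1,\kappa_{j-1},\kappa_j),\qquad\eta=C/\sqrt K\le1.\tag{A.8}$$

Suppose a segment with parameter $\theta$ contains both $\tau_j$ and $\tau_j+1$. Let $l$ be the shorter length of its pieces in $T_j$ and $T_{j+1}$. We claim that $l\kappa_j^2\le CL$.

For $l\ge2$, this follows from (A.7), Lemma 2(b) and the triangle inequality for $d$. For $l=1$, Lemma 2(a),(c) give
$$g_{\tau_j+1}(\theta-\theta_j)\asymp g_{\tau_j}(\theta-\theta_j)\le C\sqrt L,\qquad \kappa_j\asymp g_{\tau_j+1}(\theta_{j+1}-\theta_j).$$
Also $g_{\tau_j+1}(\theta-\theta_{j+1})\le C\sqrt L$ by (A.7). The triangle inequality for $g_{\tau_j+1}$ proves the claim.

Thus $l\le r_j:=\lfloor CL/\kappa_j^2\rfloor$, and $r_j<\min(n_j,n_{j+1})/80$ for large $K_0$. It follows that $\hat I_j$ reaches at most $r_j$ points into $T_{j+1}$ and at most $r_{j-1}$ points into $T_{j-1}$. In particular the $\hat I_j$ are distinct. Call all other segments *extra*.

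For $0\le j\le m_0+1$, *gap* $j$ consists of the extra segments between $\hat I_j$ and $\hat I_{j+1}$. The first and last gaps lie at the ends of the sample. A gap with $k$ extra segments has $k+1$ breakpoints, and $k\le160$. Its *anchor* is a breakpoint of the gap nearest to $\tau_j$. By the claim, the anchor is within $r_j$ of $\tau_j$.

Let $\Omega$ be the event that $G$ holds and no minimiser has an extra segment. The first sentence of (i) holds on $\Omega$.

We record one more bound. Let $S=(\tau_j,\tau_j+l]$ or $S=(\tau_j-l,\tau_j]$, with $l\le r_j$. For $t\in S$ and $i\in\{j,j+1\}$, Lemma 2(d) and (A.8) give $g_t(\hat\theta_i-\theta_i)\le C\eta\kappa_j$ and $g_t(\theta_{j+1}-\theta_j)\le C\kappa_j$. Also $|\hat\theta_i-\theta_i|\le C\eta$. Hence, by (A.3), on $G\cap G(S,x)$,
$$|\Lambda_J(\hat\theta_i)-\Lambda_J(\theta_i)|\le C\eta(x+l\kappa_j^2)\qquad\text{for all intervals }J\subset S.\tag{A.9}$$

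**Step 4. Excluding extra segments.** Suppose there is an extra segment. Take a maximal run $j_1,\dots,j_2$ of nonempty gaps, and put $\nu=j_2-j_1+1$. Let $V$ be the union of those regimes $T_j$ with $j_1\le j\le j_2+1$ that exist.

*Comparison.* Form a competitor that uses the true partition and parameters on $V$. Outside $V$ it keeps the fit, except that the flanking segments $\hat I_{j_1-1}$ and $\hat I_{j_2+2}$, when present, are extended or trimmed to meet $V$. They retain their longest pieces, so the competitor is admissible, and their lengths at most double. The competitor has fewer change-points, and $|T_j|\le80|\hat I_j|$.

Let $V'$ be $V$ together with the at most two intervals over which a flanking segment was extended. On these intervals, (A.9) shows that the competitor loses at most $C\eta L$ in log-likelihood against the truth. Optimality therefore gives
$$\sum_{\text{pieces }U\subset V'}\Lambda_U(\theta_U)\ge\sum_I\log(n|I|)-C\nu-C\eta L,\tag{A.10}$$
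where $I$ ranges over the extra segments of the run.

*Rounding.* Let $s\notin\{0,n\}$ be a breakpoint of gap $j$, where $j_1-1\le j\le j_2+1$. Give it the scale
$$\sigma=\begin{cases}H,&s\text{ is not an anchor},\\ \min(H,\kappa_j^{-2}),&s\text{ is the anchor of a nonempty gap},\\ \kappa_j^{-2},&s\text{ is the anchor of an empty gap}.\end{cases}$$
Move $s$ towards $\tau_j$ to the first point of $\tau_j+\lceil\sigma/L^3\rceil\mathbb Z$. The swept interval $J$ has $|J|<\sigma/L^3$. Since $H\le2h$, the order of the breakpoints is preserved, and the length of each extra segment changes by less than $h/4$.

Suppose $J$ is nonempty, so that $\sigma>L^3$. Let $T_i$ contain $J$, where $i\in\{j,j+1\}$. A breakpoint that is not an anchor is at distance at least $h/2$ from every $\tau_{j'}$.

First, $|e_{t,i}|\le2$ on $J$. This follows from Lemma 2(c) in each of three cases:

- If $i=j$, then $J$ lies to the right of $U_j$.
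- If $i=j+1$ and $s$ is an anchor, then $\kappa_j\le1$.
- If $i=j+1$ and $s$ is not an anchor, then $H>L^3$, so $J$ starts at least $h/4\ge t_N$ steps after $\tau_j$.

Second, the parameter $\theta$ of either segment adjacent to $s$ satisfies $d(\theta,\theta_i)^2\le CL/\sigma$:

- If $s$ is not an anchor, both adjacent pieces lie in $T_i$ and have length at least $h/2$. Apply (A.7) and Lemma 2(b).
- If $s$ anchors a nonempty gap, each adjacent segment has a piece of length at least $h/2$ in $T_j$ or $T_{j+1}$. Hence $d(\theta,\theta_i)^2\le C(L/h+\kappa_j^2)$.
- If the gap is empty, (A.8) gives $d(\theta,\theta_i)\le2\kappa_j$.

By Lemma 2(a),
$$\|\theta-\theta_i\|_{J,5L}^2\le C(|J|+L)L/\sigma\le C/L.$$
So $|\Lambda_J(\theta)|\le C$ by (A.3). Rounding therefore changes the left side of (A.10) by at most $C\nu$.

There are at most $C\nu$ pieces. By (A.5), the rounded pieces $U$ and the rounded lengths $l$ of the extra segments satisfy
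$$\prod_UM_U\ge n^{-C\eta}L^{-C\nu}\prod_l(nl).\tag{A.11}$$

*Counting.* For a fixed rounded configuration, Markov's inequality bounds the probability of (A.11) by $n^{C\eta}L^{C\nu}\prod_l(nl)^{-1}$. We sum this over configurations.

The anchors of the two adjoining empty gaps have at most $CL^4$ positions each. In a nonempty gap $j$, there are at most $C$ choices for the number of extra segments and the rank of the anchor. The anchor has at most $CL^4\{1+(H\kappa_j^2)^{-1}\}$ positions.

Proceeding outwards from the anchor, each length $l$ is at least $h/2$ and ranges over an arithmetic progression of step $\lceil H/L^3\rceil$. Hence
$$\sum_l(nl)^{-1}\le CL^4/(nH)\le1.$$
Every nonempty gap contributes at least one such factor. Put
$$\omega_j=\frac{L^C}{nH}\Big(1+\frac1{H\kappa_j^2}\Big).$$
Then
$$\mathrm P(G\setminus\Omega)\le n^{C\eta}\sum_{j_1\le j_2}\prod_{j=j_1}^{j_2}\omega_j\le n^{C\eta}\sum_{\nu\ge1}\Big(\sum_{j=0}^{m_0+1}\omega_j\Big)^\nu.$$
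If $\sum_j\omega_j\le1/2$, this and $\mathrm P(G^c)\le Cn^{-3}$ give (2.1). Otherwise (2.1) is trivial.

**Step 5. Locations.** Write $\kappa=\kappa_j$. By (2.3), we may assume $k\kappa^2\ge1$. We treat the two sides of $\tau_j$ separately. On a given side, let $S_l$ be the interval of length $l$ adjoining $\tau_j$. Let $\theta^\circ$ be its true parameter, and let $\theta^*$ be the other member of $\{\theta_j,\theta_{j+1}\}$.

Suppose $\Omega$ holds and $\hat\tau_j$ is the far end of $S_l$, where $k\le l\le r_j$. Moving $\hat\tau_j$ back to $\tau_j$ is admissible and raises the penalty by at most $\log2$. Hence
$$\Lambda_{S_l}(\hat\theta^*)-\Lambda_{S_l}(\hat\theta^\circ)\ge-\log2.$$

Fix a small $\gamma\in(0,1)$, and take $K_0$ so large that $\eta\le\gamma$. For $i\ge0$ put
$$k_i=k+i\lceil\gamma^2/\kappa^2\rceil,\qquad l_i=\min(k_{i+1}-1,r_j),\qquad x_i=C_1k_i\kappa^2.$$
Here $C_1\ge1$ is chosen from (2.3) so that $e^{-x_i}\le2\mathcal E_j(k_i)$. Note that $l_i\kappa^2\le2x_i$.

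Suppose $k_i\le l\le l_i$. On $G(S_{l_i},x_i)$, (A.9) gives
$$\Lambda_{S_l}(\theta^*)\ge-\log2-C\gamma x_i.$$
If $J=S_{l_i}\setminus S_{k_i}$ is nonempty, then $\kappa<\gamma$ and $|J|\kappa^2\le\gamma^2$. Hence $\|\theta^*-\theta^\circ\|_{J,x_i}^2\le C\gamma^2x_i$. On $G(J,x_i)$, (A.3) then gives $|\Lambda_{S_l\setminus S_{k_i}}(\theta^*)|\le C\gamma x_i$.

Thus, outside an event of probability $Ce^{-x_i}$,
$$\Lambda_{S_{k_i}}(\theta^*)\ge-\log2-C\gamma x_i.$$
By Markov's inequality, this has probability at most
$$2e^{C\gamma x_i}\,\mathrm E\min\{1,e^{\Lambda_{S_{k_i}}(\theta^*)}\}\le4e^{C\gamma x_i}\mathcal E_j(k_i).$$
The last inequality uses (A.1): on either side, the state preceding $S_{k_i}$ has mass function at most $2b_{N,p_j}$.

By (2.3), we can choose $\gamma$, depending only on $\delta$ and $\epsilon$, so that $e^{C\gamma x_i}\le\mathcal E_j(k_i)^{-\epsilon/2}$. Since $\mathcal E_j$ is nonincreasing, summing over $i$ gives
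$$C\sum_i\mathcal E_j(k_i)^{1-\epsilon/2}\le C\mathcal E_j(k)^{1-\epsilon}\sum_{i\ge0}e^{-c\epsilon\gamma^2i}.$$
This proves (2.2).

**Step 6. Parameters.** Let $x\ge1$. Apply (2.2) with $\epsilon=1/2$. Outside a subset of $\Omega$ of probability $Ce^{-cx}$, each endpoint of $\hat I_j$ is within $\min(r_i,\lfloor x/\kappa_i^2\rfloor)$ of the corresponding $\tau_i$, $i\in\{j-1,j\}$.

Impose also $G(T_j,x)$, and $G(S,x)$ for the at most four intervals $S$ of these lengths adjoining $\tau_{j-1}$ and $\tau_j$. Since $\hat\theta_j$ maximises the likelihood on $\hat I_j$, (A.9) and (A.4) give
$$0\le\sum_{t\in\hat I_j}\{\ell_t(\hat\theta_j)-\ell_t(\theta_j)\}\le\Lambda_{T_j}(\hat\theta_j)+Cx\le Cx-cD_{T_j}(\hat\theta_j-\theta_j).$$
Lemma 2(c) now yields (2.4). ∎

### Proof of Corollary 1

Apply Theorem 1 with $K=L^2$ and minimum length $h'=\min(h,\lfloor\Delta/80\rfloor)$. Then $H\ge c'n^{\min(\gamma,1)}$ for some $c'>0$, and the $\kappa_j$ are bounded below. So the bound (2.1) is summable in $n$.

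On $\Omega$, every $h'$-minimiser has location errors $O(\log n)$. For large $n$ its segments therefore have length at least $h$, and the two minimisation problems have the same minimisers. The almost sure statements follow from the Borel–Cantelli lemma, using (2.4) with $x=C\log n$. The $O_p$ statements follow from (2.2)–(2.4). ∎

### Proof of Proposition 1

Keep all the definitions above. The pathwise arguments are unchanged, so only the probabilities need attention.

Under Definition 2, every marginal and transition probability is at least $\delta^N$. The two versions have the same transition probabilities, except at the first time of a regime. If $(s,t]$ contains $q$ such times, the law of $(X_s,\dots,X_t)$ for independent pieces has density at most $\delta^{-N(q+1)}$ with respect to its law under Definition 2.

Each event in the union bounds of Steps 1, 5 and 6 has $q\le1$. The event (A.11) has $q+1\le\nu+3\le4\nu$. It suffices to multiply the former probabilities, and each $\omega_j$, by $\delta^{-4N}$. ∎

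### Proof of Theorem 2

(i) Choose each of the two positions with probability $1/2$, independently for $j\in A$. A successful estimator identifies every choice.

The $j$th choice affects only the transitions in $(\tau_j,\tau_j+2k_j-1]$. Let $F_j$ and $F_j'$ be their likelihoods under $\theta_j$ and $\theta_{j+1}$. These windows are disjoint, so the choices are independent given the data. The best success probability is therefore
$$\mathrm E\prod_{j\in A}(1-\phi_j),\qquad\phi_j=\frac{\min(F_j,F_j')}{F_j+F_j'}.$$
Each window is preceded by at least $t_N$ steps with parameter $\theta_j$, which lie outside the other windows. By (A.1),
$$\mathrm E(\phi_j\mid\mathcal F_{\tau_j-t_N})\ge\tfrac14\mathcal E_j(2k_j-1).$$
Successive conditioning proves the bound.

(ii) By Lemmas 2(c) and 3(b), the Kullback–Leibler divergence is at most $C\mathcal D_j(\theta)$. For $j=1$, the law of $X_0$ adds at most $CN(p-p_1)^2$. Apply the Bretagnolle–Huber inequality.

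(iii) We use the standard average likelihood ratio argument (see Chan and Walther, 2013). Put $M=\lfloor n/l\rfloor-2$. Let $\mathrm P_0$ be the constant model, and let $\mathrm P_i$, $1\le i\le M$, have parameter $\theta'$ on $(il,(i+1)l]$. Put $W_i=d\mathrm P_i/d\mathrm P_0$.

Lemmas 2(a) and 3(b) give $\mathrm E_i(\log W_i)_+\le Cl\,d(\theta,\theta')^2+1$. Hence
$$\mathrm E_0[W_i\mathbf 1\{W_i>\sqrt M\}]=\mathrm P_i(W_i>\sqrt M)\le b:=\frac{2\{Cl\,d(\theta,\theta')^2+1\}}{\log M}.$$
Under $\mathrm P_0$, each $W_i$ has conditional mean one given $\mathcal F_{il}$. Split $W_i$ at $\sqrt M$ and centre both parts conditionally. The lower parts are orthogonal, with second moments at most $\sqrt M$. Thus
$$\mathrm E_0\Big|M^{-1}\sum_iW_i-1\Big|\le M^{-1/4}+2b\le1$$
for suitable $c$ and $C$. So $\mathrm P_0$ is within total variation distance $1/2$ of the average of the $\mathrm P_i$, which proves the claim. ∎

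### Proof of Theorem 3

The function $\mathcal J_\theta$ is convex, lower semicontinuous and finite on $[0,1]^2$. It is therefore continuous there (Rockafellar, 1970, Theorem 10.2). It vanishes exactly when $z=\mu_\theta(a)$. So $\Gamma(\theta,\theta')=0$ would force $p=\mu_{\theta'}(p)$, that is, $p=p'$.

By (A.2) and the mode property,
$$(N+1)^{-1}\le e^{N\mathcal J_\theta(x/N,y/N)}f_\theta(y\mid x)\le1.$$
For $y\in\{0,N\}$ the middle term equals one. The same bounds hold for $e^{N\mathrm{kl}(x/N,p)}b_{N,p}(x)$. Summing over the $(N+1)^2$ pairs $(x,y)$ and using continuity gives (2.5).

The condition on $\Delta$ places us in the first case of Remark 1. In (i), $N\to\infty$, and (2.2) and (2.5) bound the failure probability by
$$o(1)+C_\epsilon m_0e^{-(1-\epsilon)^2N\Gamma_*}.$$
This tends to zero when $\epsilon$ is small.

For (ii), (2.5) gives $\sum_j\mathcal E_j(1)\ge c'm_0e^{-(1+\epsilon)N\Gamma_*}$ for all $N$, where $c'>0$ depends only on $\epsilon,\theta,\theta'$. The right side tends to infinity when $\epsilon$ is small. Apply Theorem 2(i) with all $k_j=1$. ∎

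### Proof of Lemma 1

Put $a=x/N$ and $z=y/N$.

First suppose $z\notin[\delta/2,1-\delta/2]$. Then $|r|\ge\delta\sqrt N/2$, so it suffices to bound the first and second derivatives by $CN$. In the logits of $\alpha$ and $\beta$, these derivatives are, up to terms of order $N$, conditional means and covariances of the two thinnings given their sum.

Given the sum, any two of the $N$ Bernoulli summands have nonpositive covariance. Indeed, the mass function $\varphi$ of the sum of the others is log-concave, so $\varphi(y-2)\varphi(y)\le\varphi(y-1)^2$. The conditional variances are thus at most $N/4$, as required.

Now suppose $z\in[\delta/2,1-\delta/2]$. By the implicit function theorem, $\mathcal J_\theta(a,z)$ and $\tilde\theta$ in (A.2) are smooth functions of $(\theta,a,z)$ on a fixed compact set. They do not involve $N$. Both $\mathcal J_\theta$ and $\partial_z\mathcal J_\theta$ vanish at $z=\mu_\theta(a)$. Taylor's formula gives
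$$N\mathcal J_\theta(a,z)=r^2\Psi(\theta,a,z),$$
with $\Psi$ smooth and free of $N$. Since $r$ is affine in $\theta$ and $\partial_vr=-\sqrt N\mu_v(a)$, this term obeys the stated bounds.

It remains to show that $\log f_{\tilde\theta}(y\mid x)$ has bounded first and second derivatives. Put $\chi_q(\omega)=e^{-iq\omega}(1-q+qe^{i\omega})$. Since the tilted mean is $y$, Fourier inversion gives $f_{\tilde\theta}(y\mid x)=F(\tilde\theta)$, where
$$F(q_1,q_2)=\frac1{2\pi}\int_{-\pi}^\pi\chi_{q_1}(\omega)^x\chi_{q_2}(\omega)^{N-x}\,d\omega.$$
For $q$ in a fixed compact subset of $(0,1)$ and $|\omega|\le\pi$,
$$|\chi_q|\le e^{-c\omega^2},\qquad |\partial_q\chi_q|+|\partial_q^2\chi_q|\le C\omega^2.$$
So the first two derivatives of $F$ are bounded by
$$C\int(N\omega^2+N^2\omega^4)e^{-cN\omega^2}\,d\omega\le CN^{-1/2}.$$
The mode property and Chebyshev's inequality give $F(\tilde\theta)\ge cN^{-1/2}$. The chain rule completes the proof. ∎

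### Proof of Lemma 2

Direct calculation gives
$$\bar w_t(\theta-\theta_j)=\sqrt N(1-\rho)(p-p_j)+(\rho-\rho_j)e_{t,j},\tag{A.12}$$
which proves (a).

For $t\in T_j$ we have $e_{t+1,j}=\rho_je_{t,j}$. Hence, with argument $\theta-\theta_j$,
$$\bar w_{t+1}-\rho_j\bar w_t=\sqrt N(1-\rho_j)(1-\rho)(p-p_j).$$
So $g_t^2+g_{t+1}^2\ge cd(\theta,\theta_j)^2$, which proves (b).

The same geometric decay gives the first bound in (c). It also shows that $e_{\tau_{j-1}+1,j}$ is within 1 of $\sqrt N(p_{j-1}-p_j)$, which gives the second. Summing the square of (A.12) yields $D_{T_j}\le C\mathcal D_j$. The reverse bound follows from (b) and from (A.12) at $t=\tau_{j-1}+1$.

Finally, (d) follows from (a), (c) and $|e_{t,j}-e_{t,j+1}|\le\kappa_j$. ∎

### Proof of Lemma 3

(a) Hoeffding's lemma gives $\mathrm Ee^{sY_t}\le e^{s^2/8}$ and $\mathrm E(e^{sZ_t}\mid\mathcal F_{t-1})\le e^{s^2/8}$. Integrating against a Gaussian variable bounds both $\mathrm Ee^{\lambda Y_t^2}$ and $\mathrm E(e^{\lambda Z_t^2}\mid\mathcal F_{t-1})$ by $(1-\lambda/2)^{-1/2}$, for $0\le\lambda<2$.

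If $I$ starts at $s+1$, the recursion $Y_t=\rho_jY_{t-1}+Z_t$ gives
$$\sum_I\xi_t^2\le C\Big(|I|+Y_s^2+\sum_IZ_t^2\Big).$$
Successive conditioning proves (a).

(b) Put $u=\theta-\theta_j$. At the parameter $\theta_j+su$, $0\le s\le1$, the residual in Lemma 1 is $r=Z_t-sw_t(u)$. Since $|u|\le C$, it follows that
$$|\partial_u\partial_v\ell_t(\theta_j+su)|\le C\{g_t(u)+|u|\xi_t\}\{g_t(v)+|v|\xi_t+|v|g_t(u)\}.\tag{A.13}$$
The score has mean zero and $\mathrm E\xi_t^2\le C$. Taylor's formula with $v=u$ gives (b).

(c) Let $P$ and $Q$ be the conditional laws of $\zeta=X_t/\sqrt N$ under $\theta_j$ and $\theta$. Their means differ by $w_t(u)$. The Cauchy–Schwarz inequality and Hoeffding's lemma give
$$\sum\sqrt{PQ}\le\inf_s(\mathrm E_Pe^{s\zeta}\,\mathrm E_Qe^{-s\zeta})^{1/2}\le e^{-w_t(u)^2/2}.$$
With $W=\sum_Iw_t(u)^2$, we obtain $\mathrm Ee^{(\Lambda_I+W)/2}\le1$. Hence $\mathrm Ee^{\Lambda_I/4}\le(\mathrm Ee^{-W/2})^{1/2}$. We bound the last expectation in two ways.

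First, $w_t(u)$ is an $\mathcal F_{t-2}$-measurable variable plus $\rho_uZ_{t-1}$, where we take $Z_0=Y_0$ and $\mathcal F_{-1}$ trivial. Conditionally, $Z_{t-1}$ is centred, has variance at least $\delta(1-\delta)$, and has bounded fourth moment. The Paley–Zygmund inequality gives
$$\mathrm P(|w_t(u)|\ge c|\rho_u|\mid\mathcal F_{t-2})\ge c.$$
Successive conditioning yields $\mathrm Ee^{-W/2}\le e^{-c|I|\rho_u^2}$.

Second, $w_t^2\ge\gamma(\bar w_t^2/2-\rho_u^2Y_{t-1}^2)$ for $\gamma\in(0,1]$. With a small fixed $\gamma$, part (a) gives
$$\mathrm Ee^{-W/2}\le\exp\Big\{-c\sum_I\bar w_t(u)^2+C|I|\rho_u^2\Big\}.$$
A geometric mean of the two bounds, with small weight on the second, proves (c). ∎

### Proof of Lemma 4

Write $\|\cdot\|=\|\cdot\|_{I,x}$. By Lemma 3(a), $\sum_I\xi_t^2\le C(|I|+x)$ outside an event of probability $e^{-x}$. When this holds,
$$\sum_I\{g_t(v)+|v|\xi_t\}^2\le C\|v\|^2\qquad\text{for all }v.\tag{A.14}$$

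The scores $\zeta_t=\partial_v\ell_t(\theta_j)$ are martingale differences. By Lemma 1,
$$|\zeta_t|\le C(1+|Z_t|)|w_t(v)|+C(1+Z_t^2)|v|.$$
Let $|\lambda||v|\le c$, and put $B_t=w_t(v)^2+|v|^2$. Use $e^z\le1+z+z^2e^{|z|}$, the Cauchy–Schwarz inequality and the conditional bound on $e^{Z_t^2}$. This gives
$$\mathrm E(e^{\lambda\zeta_t}\mid\mathcal F_{t-1})\le1+C\lambda^2B_te^{C\lambda^2B_t}\le e^{C'\lambda^2B_t},$$
where $C'$ depends only on $\delta$.

For $\|v\|=1$ we may take $\lambda=\pm c\sqrt x$. Apply the maximal inequality for nonnegative supermartingales, together with (A.14), to the two vectors of an orthonormal basis. Outside an event of probability $5e^{-x}$,
$$\Big|\sum_{t\in J}\partial_v\ell_t(\theta_j)\Big|\le C\sqrt x\,\|v\|\qquad\text{for all }v\text{ and all intervals }J\subset I.$$
Together with (A.13), (A.14) and the Cauchy–Schwarz inequality, this gives
$$|\partial_v\Lambda_J(\theta_j+u)|\le C\sqrt x\,\|v\|+C\|u\|(\|v\|+|v|\|u\|).$$
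Integrating from $\theta'$ to $\theta$ within the convex set $\mathcal Q$ proves (A.3).

For (A.4), let $z\ge1$ and consider the shell $\{\theta\in\mathcal Q:z<D_I(\theta-\theta_j)\le2z\}$. It has radius at most $C\sqrt z$ in $\|\cdot\|_{I,z}$. So it contains a $\gamma\sqrt z$-net with at most $C\gamma^{-2}$ points, for any $\gamma\in(0,1)$.

By (A.3) at level $z$, outside probability $5e^{-z}$, replacing $\theta$ by its net point changes $\Lambda_I$ by at most $C\gamma z$. By Lemma 3(c), outside probability $C\gamma^{-2}e^{-cz}$, we have $\Lambda_I\le-cz$ at every net point. Fixing $\gamma$ small gives $\Lambda_I\le-cD_I$ throughout the shell, outside probability $Ce^{-cz}$.

Sum over $z=2^iC_2x$, $i\ge0$, with $C_2$ large enough that the total is at most $Ce^{-x}$. On the remaining set $D_I\le C_2x$, (A.3) with $\theta'=\theta_j$ gives $\Lambda_I\le Cx$. This proves (A.4). ∎
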